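# Causal Unravelling of Generic Hidden Interactions: Arbitrary Wiring and Noise at Large Local Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment on a many-body process usually reaches only the systems that enter and leave it, and most of the interactions inside may touch none of them. We ask when the input-output behaviour nevertheless determines all these interactions. We consider acyclic networks of two-body gates with arbitrary wiring, in which consecutive gates on the same pair have been merged. The gates may be unitaries, quantum channels or classical stochastic maps. We prove that, for almost every choice of gates, the process determines the wiring and every gate, up to changes of description on the internal wires. Uniqueness holds among all networks with the same local dimension $d$ and no more gates. The theorem requires that $d$ exceed an absolute constant and that every part of the network entered by $m$ wires contain at most $d^{m/400}$ gates. An exponential bound of this kind is necessary. The network may be exponentially deep, and the process may have maximal Kraus rank. For qubits we obtain the same conclusion under a different condition on the wiring, which covers noisy brickwork circuits on a ring up to exponential depth. These are uniqueness theorems, and we do not claim an efficient reconstruction algorithm.

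## I. Introduction

When many particles pass through a scattering region, each may collide many times before it leaves. The experimenter prepares the incoming particles and measures the outgoing ones. Can such data reveal how many collisions took place, how they were connected, and what each of them did?

Bai, Wu, Zhu, Hayashi and Chiribella posed this problem under the name of causal unravelling [1]. They gave an efficient algorithm for ordering the steps of a quantum comb [2], assuming low Kraus rank and a threshold on the strength of causal dependencies. They also asked how far causal discovery can go beyond linear structures. In their setting, a step is recognized through its own inputs and outputs. In a deep network almost all interactions have neither, and every input can signal to every output, so the signalling relations say nothing about the interior. Before looking for an algorithm, one needs to know whether the process determines its interior at all.

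For classical models with hidden variables, the standard route to generic uniqueness uses observed variables that are conditionally independent given a hidden one [3]. A wire deep inside a network need not have such witnesses. Uniqueness theorems for deep models are known for neural networks [4, 5], where they rely on the nonlinear activation.

In quantum theory, the discovery algorithm of Ref. [6] requires access to every node. Individual gates can be learned in several classes of shallow circuits [7–9]. Tensor networks are known to be unique up to gauge for normal tensors on a given graph [10] and for generic circuits of depth two [11]. An unknown tree can be recovered under a gap assumption [12].

For deep circuits, the closest result is due to Haferkamp et al. [13]. They compared the dimensions of circuit families and showed that a random circuit of $R$ gates on $n$ qubits cannot be rewritten with fewer than $R/(9L)-n/3$ gates, up to exponential size. Here $L$ is the size of a block containing a full light cone. These dimensions have also been computed numerically for small circuits [14] and bounded for general tensor networks [15], and witnesses of circuit architectures were developed in Ref. [16]. None of these results says that a deep circuit is unique.

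Here we prove uniqueness for general networks of two-body interactions. The main result has the following features.

1. It determines the whole causal graph and all the gates, for almost every choice of gates. A competing explanation may have any wiring and any gates on systems of the same dimension, as long as it uses no more gates.
2. It applies to every wiring without immediately repeated gates, once the local dimension exceeds an absolute constant and a fixed power of the *density* of the wiring. The density can stay bounded in exponentially deep networks. When the dimension is below another fixed power of the density, uniqueness fails.
3. It needs no bound on information loss. One proof covers unitary gates, general quantum channels and classical stochastic gates.

The constant in item 2 is large. We therefore give a second theorem, for a smaller class of wirings, that applies to qubits.

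The Results section formulates the problem and states the theorems. The Discussion describes their consequences and limits. The Methods section reduces uniqueness to two conditions on operator spreading. The proofs are in the Supplementary Notes.

## II. Results

**Problem formulation.** An *architecture* $\mathsf A$ is a directed acyclic graph with $n$ inputs $A_1,\dots,A_n$, $n$ outputs $B_1,\dots,B_n$, and $R$ further vertices called gates. Its edges are called wires. Each input emits one wire, each output receives one, and each gate has two incoming and two outgoing wires. Only the inputs and outputs are labelled, so architectures are compared up to isomorphisms that preserve these labels.

Every wire carries a system of dimension $d\ge2$. A *circuit* assigns to each gate an operation from its incoming systems to its outgoing systems. Composing these operations gives its *process*. A wire running directly from an input to an output carries a one-system operation. For simplicity the true circuit has no such wire, although a competing circuit may.

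Inserting an invertible map followed by its inverse on an internal wire, and absorbing them into the two adjacent gates, leaves the process unchanged. We call circuits related by such changes *equivalent*. We treat three models, each with a parameter $D$.

| Model | Gates | $D$ | Maps inserted on wires |
|---|---|---|---|
| Unitary | unitaries, up to phase | $d$ | unitaries |
| Noisy | all quantum channels | $d^2$ | invertible linear maps preserving trace and Hermiticity |
| Classical | all stochastic matrices | $d$ | invertible real matrices with unit column sums |

The phrase "almost every" refers to Haar measure in the unitary model and to Lebesgue measure in the other two.

**Definition 1.** An architecture with $R$ gates is *identifiable* in a model if almost every circuit on it has the following property: every circuit of that model with at most $R$ gates and the same process is equivalent to it.

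The bound on the number of competing gates is unavoidable, since identity gates can always be added.

**Unravelling arbitrary wirings.** Two gates joined by two wires act as a single gate. We assume that such pairs have been merged.

**Assumption 1.** The architecture is *reduced*: no two gates are joined by two wires.

A second obstruction arises when many gates act on few systems. For a nonempty set $\Gamma$ of gates, let $m(\Gamma)$ be the number of wires entering $\Gamma$ from outside. The same number of wires leave it. Define the density

$$K(\mathsf A):=\max_\Gamma|\Gamma|^{1/m(\Gamma)}.$$

The gates in $\Gamma$ affect the process only through a tensor with $D^{2m(\Gamma)}$ entries. This gives a necessary condition for identifiability.

**Proposition 1.** If $D\le K(\mathsf A)^{1/2}$, then almost every circuit on $\mathsf A$ shares its process with uncountably many pairwise inequivalent circuits on $\mathsf A$.

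Our main theorem shows that, in large dimension and up to the value of the exponent, there is no further obstruction.

**Assumption 2.** $D\ge K(\mathsf A)^{400}$. Equivalently, $|\Gamma|\le D^{m(\Gamma)/400}$ for every set $\Gamma$ of gates.

**Theorem 1.** There is an absolute constant $D_0$ such that, in each of the three models with $D\ge D_0$, every architecture satisfying Assumptions 1 and 2 is identifiable. Thus, for almost every choice of its $R$ gates:

1. No circuit with fewer than $R$ gates has the same process.
2. Every circuit with $R$ gates and the same process has the same architecture.
3. The gates of such a circuit agree with the true gates up to maps inserted on the internal wires.

Since $K(\mathsf A)\le R$, every reduced architecture is identifiable in sufficiently large dimension. More importantly, the required dimension need not grow with the network.

**Corollary 1.** Place $n$ systems on the vertices of any connected graph. Consider a reduced architecture made of layers of disjoint gates along its edges, in which every edge receives a gate in every $p$ consecutive layers. If $R\le2^n$ and $D\ge\max\{D_0,(12p)^{200}\}$, the architecture is identifiable in each of the three models.

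This includes periodic circuits on lattices of any spatial dimension and on bounded-degree expanders. Theorem 1 is proved in Supplementary Notes 1–3. Proposition 1 and the corollaries are proved in Supplementary Note 5.

**Unravelling with small systems.** A *prefix* of an architecture is a set of gates closed under taking ancestors. It is itself an architecture. In an architecture or prefix, the *future* $F(i)$ of gate $i$ is the set of its output wires that can be reached from $i$.

**Assumption 3.** The architecture is *$w$-separated*: in every prefix, no two distinct gates have the same future of size at most $w$.

**Theorem 2.** Put $\beta=d^2-1$ in the unitary and noisy models, and $\beta=d-1$ in the classical model. An architecture satisfying Assumption 3 is identifiable whenever

$$(R+n+1)\,D^{12}\le\beta^{\,w}.$$

A brickwork circuit on a ring of $n\ge4$ systems, with $n$ even, is $(n-1)$-separated. Hence a ring of generic two-qubit channels is identifiable up to $\Omega(3^n)$ gates. The theorem and this example are proved in Supplementary Note 4.

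**Finitely many queries.** Let $\Delta$ be the least trace distance between the Choi state of the true process and that of a circuit with at most $R$ gates on a different architecture.

**Corollary 2.** For almost every circuit on an identifiable architecture, $\Delta>0$. Given $R$ and a number $0<\Delta_0\le\Delta$, the architecture can be found with probability at least $2/3$ from $\mathrm{poly}(n,R,d,1/\Delta_0)$ queries to the process.

The margin $\Delta$ plays the role of the faithfulness threshold in Ref. [1]. We prove that it is positive but give no quantitative lower bound. The procedure in Corollary 2 is not computationally efficient.

## III. Discussion

Under the hypotheses of Theorem 1, the shortest explanation of a generic process is the true one. This holds even when exponentially many gates lie behind $2n$ accessible wires. The same theorem determines the exact circuit complexity, without ancillas: it equals $R$.

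Information loss does not obstruct this conclusion. A generic noisy gate is a mixture containing the completely depolarizing channel, so the whole process has maximal Kraus rank $d^{2n}$. Noise may make the margin $\Delta$ extremely small, but it does not make the explanation ambiguous. In the classical model, the theorem identifies a causal network whose hidden variables can outnumber the observed ones exponentially.

Several questions remain open. We have not determined the best exponent in Assumption 2, and for qubits we do not treat all wirings. We do not compare against circuits with larger internal systems. Finally, we do not know whether $\Delta$ is inverse polynomial for deep Haar-random unitary circuits. If it is, Corollary 2 unravels them with polynomially many queries.

## IV. Methods

**Wire and gate algebras.** Let $V=\mathbb C^d$ in the unitary and classical models, and let $V$ be the space of $d\times d$ matrices in the noisy model. Thus $\dim V=D$, and a gate is a linear map on $V\otimes V$.

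In the unitary model put $G=GL(V\otimes V)$ and $H=GL(V)$. In the other models, let $\tau\in V^*$ be the trace or the sum of entries, and put

$$G=\{g\in GL(V\otimes V):(\tau\otimes\tau)g=\tau\otimes\tau\},\qquad H=\{h\in GL(V):\tau h=\tau\}.$$

We allow arbitrary gates in $G$. A property is *generic* if it holds on a nonempty Zariski-open subset of $G^R$. Since $G^R$ is irreducible, finitely many generic properties hold simultaneously.

A generic property holds for almost every physical circuit. Indeed, the unitaries are a real form of the general linear group, and the channels or stochastic matrices have nonempty interior in a real form of the affine hull of $G$. An open condition therefore needs to be checked at only one point, which need not be physical.

Number the gates in causal order. The *slice* at time $t$ consists of the $n$ wires present after gate $t$. Let $W_t$ be the composition of the first $t$ gates. To a wire $e$ in this slice, associate the algebra

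$$\mathfrak w_e:=W_t^{-1}\,(\mathrm{End}\,V_e\otimes1)\,W_t\subset\mathrm{End}\,V^{\otimes n},$$

which does not depend on $t$. Let $\mathfrak g_e$ be its traceless part.

For a set $S$ of wires in one slice, write

$$\mathrm{Alg}(S)=\bigotimes_{e\in S}\mathfrak w_e,\qquad E_S=\bigotimes_{e\in S}\mathfrak g_e.$$

The whole operator space is the direct sum of the $E_S$ over the subsets of a slice. Conjugating by $W_t$, which we call passing to the *frame* of that slice, makes this decomposition independent of the gates.

For a gate $i$ with outgoing wires $e,f$, put $\mathfrak a_i=\mathrm{Alg}(\{e,f\})$ and $\mathfrak b_i=\mathfrak g_e\otimes\mathfrak g_f$. The algebra $\mathfrak a_i$ is also generated by the incoming wires of $i$, and it lies in $\mathrm{Alg}(F(i))$. By backward induction, the space

$$\mathcal T:=\mathbb C1+\sum_{e\text{ output}}\mathfrak g_e+\sum_i\mathfrak b_i$$

contains every $\mathfrak w_e$ and every $\mathfrak a_i$.

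Call a gate *final* if both its outgoing wires are outputs. In a reduced architecture,

$$|F(i)|=2\quad\Longleftrightarrow\quad i\text{ is final}.\tag{1}$$

Indeed, $|F(i)|$ equals the number of wires entering the set formed by $i$ and its descendants, and the first descendant would supply a third such wire.

**A criterion for identifiability.** We use two conditions. The first excludes accidental linear relations between different gates.

**(I)** For every set $S$ of at most four output wires, the following subspaces are linearly independent: $\mathrm{Alg}(S)$, the $\mathfrak g_e$ for outputs $e\notin S$, and the $\mathfrak b_i$ with $F(i)\not\subset S$.

Condition (I) implies that the sum defining $\mathcal T$ is direct, and that

$$\mathcal T\cap\mathrm{Alg}(S)=\mathbb C1+\sum_{e\in S}\mathfrak g_e+\sum_{F(i)\subset S}\mathfrak b_i.\tag{2}$$

The second condition excludes accidental tensor products. Call disjoint sets $L,M$ of output wires *admissible* if $|L|=2$, $|M|\in\{1,2\}$, and neither is the outgoing pair of a gate. Let $\Pi$ be the projection of $\mathrm{Alg}(L\cup M)$ that keeps exactly the components $E_S$ with $S\supsetneq L$. Put

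$$\mathcal C=\{i:L\subset F(i)\subset L\cup M\},\qquad\Theta\big((X_i)_{i\in\mathcal C}\big)=\Pi\sum_{i\in\mathcal C}X_i\quad(X_i\in\mathfrak b_i).$$

By (1), every $i\in\mathcal C$ has $F(i)\supsetneq L$. The last descendant of such a gate is final. By admissibility, it has one outgoing wire in $L$ and one in $M$.

**(II)** For all admissible $L,M$, the map $\Theta$ is injective. Its image contains no subspace $X\otimes Y$ with $X\subset E_L$, $Y\subset\mathrm{Alg}(M)$, $\dim X=D-1$ and $\dim Y=D^2-D$.

Both conditions are Zariski-open. For (II), this follows because Grassmannians are projective. Each choice of $S$, or of $L,M$, can therefore be checked at a different point.

**Proposition 2.** If $\mathsf A$ is reduced and every prefix of $\mathsf A$, including $\mathsf A$ itself, satisfies (I) and (II) generically, then $\mathsf A$ is identifiable.

The proof starts with a dimension comparison, as in Ref. [13]. It follows that two explanations of a generic process have the same tangent space, a principle familiar from tensor decompositions [18, 19]. Conditions (I) and (II) then recover a last gate from this tangent space, and we remove it and repeat.

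**Verifying the criterion.** For Theorem 1 we find gates for which the spaces in (I) are almost orthogonal. We expand their overlaps in histories of a spreading operator, in the spirit of Ref. [20]. Independent random gates do not suffice, since a very large network contains atypical regions. We avoid all such regions at once with the Lovász local lemma. The density enters when we count the histories through a given gate.

## Supplementary Notes

### Supplementary Note 1. Proof of Proposition 2

**Lemma 1.** Let $\mathfrak w\cong\mathrm{End}\,V$ be a unital subalgebra of $\mathrm{End}\,V\otimes\mathrm{End}\,V$, different from the two tensor factors. Its projection onto $\mathfrak{sl}(V)\otimes\mathfrak{sl}(V)$ has dimension at least $D-1$.

*Proof.* Call this dimension $c$. Suppose first that $c=0$. Every $x\in\mathfrak w$ is then a scalar plus $a\otimes1+1\otimes b$, with $a,b$ traceless. The projection of $x^2\in\mathfrak w$ is $2a\otimes b$, so $a=0$ or $b=0$. Thus $\mathfrak w$ lies in the union of the two factors, and hence equals one of them. This is excluded.

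The traceless elements in the kernel of the projection therefore form a proper Lie subalgebra $\mathfrak l$ of the traceless part $\mathfrak{sl}_D$ of $\mathfrak w$. It has codimension $c$.

If $\mathfrak l$ preserves a subspace of $\mathbb C^D$ of dimension $0<k<D$, then $c\ge k(D-k)\ge D-1$. Otherwise $\mathfrak l$ is semisimple and has an invariant complement in $\mathfrak{sl}_D$. The kernel of its action on that complement is a proper ideal of $\mathfrak{sl}_D$, hence zero. So $D^2-1-c\le c^2$, which again gives $c\ge D-1$. ∎

Write $W=W_R$. A *rival* of a circuit is a circuit with at most $R$ gates, all in $G$, whose composition is $W'=hW$ for a tensor product $h$ of elements of $H$. We use primes for objects belonging to the rival. The two circuits have the same output wire algebras.

#### a. A rival has the same tangent space

For an operator space $\mathfrak s$, let $\mathfrak s^\tau=\{X\in\mathfrak s:\tau^{\otimes n}X=0\}$. In the unitary model, let $\mathfrak s^\tau=\mathfrak s$.

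Consider the map $\varphi_{\mathsf A}(g,h)=hW$ on $G^R\times H^n$. The image of its differential, multiplied on the left by $(hW)^{-1}$, is

$$T=\sum_{e\text{ output}}\mathfrak w_e^\tau+\sum_i\mathfrak a_i^\tau\subset\mathcal T.$$

This space does not depend on $h$. Let $\kappa_0$ be the dimension of the first sum. For a gate with outgoing wires $e,f$, put

$$\kappa=\dim\mathfrak a_i^\tau-\dim(\mathfrak w_e^\tau+\mathfrak w_f^\tau)>0.$$

Add the spaces $\mathfrak a_i^\tau$ in reverse causal order. At step $i$, the spaces $\mathfrak w_e^\tau$ and $\mathfrak w_f^\tau$ are already present. Hence $\dim T\le\kappa_0+R\kappa$ for every architecture.

Under (I), equality holds. By directness of $\mathcal T$, the space already present meets $\mathfrak a_i^\tau$ within $(\mathfrak w_e+\mathfrak w_f)^\tau$. This equals $\mathfrak w_e^\tau+\mathfrak w_f^\tau$, because $\tau x\otimes\tau+\tau\otimes\tau y=0$ forces $\tau x=c\tau$ and $\tau y=-c\tau$ for a scalar $c$.

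The closure $\mathcal V_{\mathsf A}$ of the image of $\varphi_{\mathsf A}$ is thus irreducible of dimension $\kappa_0+R\kappa$. There are finitely many architectures $\mathsf A'$ with at most $R$ gates, and each falls into one of two cases.

- If $\mathcal V_{\mathsf A}\not\subset\mathcal V_{\mathsf A'}$, a general point of $\mathcal V_{\mathsf A}$ has no realization on $\mathsf A'$.
- Otherwise the two varieties are equal. Then $\mathsf A'$ has exactly $R$ gates. It is also reduced, since merging two gates would lower the dimension bound.

In the second case we apply generic smoothness [21, Corollary III.10.7]. Over a dense open set of smooth points of $\mathcal V_{\mathsf A}$, the differentials of both $\varphi_{\mathsf A}$ and $\varphi_{\mathsf A'}$ are onto the tangent space at every preimage.

For generic $g$, some $h$ places $hW$ in all these open sets. Therefore every rival of a generic circuit is reduced, has $R$ gates, and satisfies $T'=T$.

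#### b. The two circuits share a final gate

Let $R\ge1$. We show that there are final gates $i$ and $i'$ with the same outputs and the same pair of incoming wire algebras.

If the rival has a final gate with outputs $S$, then $\mathrm{Alg}(S)^\tau\subset T\subset\mathcal T$. Since $\kappa>0$, equations (1) and (2) show that $\mathsf A$ also has a final gate with outputs $S$.

If all $R$ gates of the rival are final, the same is therefore true of $\mathsf A$. Corresponding gates have equal algebras, so they receive the same input wires, and we are done.

Otherwise let $j'$ be the last non-final gate of the rival. One of its outgoing wires, with algebra $\mathfrak w$, enters a final gate $i'$. Let $i$ be the corresponding final gate of $\mathsf A$, and let $L$ be its incoming pair. Then $\mathfrak w\subset\mathrm{Alg}(L)$.

Let $\mathfrak v$ be the algebra of the other outgoing wire of $j'$. If that wire is an output, let $M$ consist of the output of $\mathsf A$ with the same label. If not, it enters a final gate different from $i'$, and we let $M$ be the incoming pair of the corresponding final gate of $\mathsf A$. In both cases $\mathfrak v\subset\mathrm{Alg}(M)$.

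Delete these one or two final gates from $\mathsf A$, obtaining a prefix $\mathsf P$. Since $\mathsf A$ is reduced, $L,M$ are admissible in $\mathsf P$. We have

$$\mathfrak w\otimes\mathfrak v^\tau\subset T'=T\subset\mathcal T(\mathsf P)+\mathrm{Alg}(L)+\mathrm{Alg}(M).$$

The left side lies in $\mathrm{Alg}(L\cup M)$. Using (2) for $\mathsf P$ and applying $\Pi$, we obtain $X\otimes Y\subset\mathrm{im}\,\Theta$. Here $X$ is the projection of $\mathfrak w$ onto $E_L$, and $Y$ consists of the traceless parts of the elements of $\mathfrak v^\tau$.

In all three models $\dim Y\ge D^2-D$. Condition (II) therefore gives $\dim X<D-1$. By Lemma 1, $\mathfrak w$ is the algebra of an incoming wire of $i$. The other incoming algebras of $i$ and $i'$ agree as well, since both are the commutant of $\mathfrak w$ in $\mathfrak a_i$.

#### c. Induction

We claim that every rival of a generic circuit has the same architecture, and that

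$$g'_i=(u_e\otimes u_f)\,g_i\,(u_a\otimes u_b)^{-1}\tag{3}$$

at every gate. Here $a,b$ are its incoming wires, $e,f$ are its outgoing wires, all $u$ lie in $H$, and $u=1$ on input wires.

For $R=0$, both circuits are permutations of the wires, and they must coincide. For $R\ge1$, remove the gates $i,i'$ found above, and label the new outputs so that their algebras match.

All output algebras of the shortened circuits now agree. Every automorphism of a matrix algebra is inner, so their compositions differ by a tensor product of one-wire maps. In the noisy and classical models this product preserves $\tau^{\otimes n}$, so its factors can be scaled to lie in $H$.

The induction hypothesis therefore applies to the shortened circuits. The equation $W'=hW$ then gives (3) at the removed gate. Only finitely many prefixes occur, so all the genericity requirements can be met together.

Finally, consider physical circuits with the same process. The true process is almost surely invertible as a linear map, so all operations of the competitor are invertible and it gives a rival. Reading (3) in causal order shows that every $u$ has the form listed in the table, up to a scalar in the unitary model. Equality of the processes forces the maps on output wires to be scalars. The circuits are therefore equivalent. ∎

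### Supplementary Note 2. Estimates for random gates

Throughout, $C$ denotes an absolute constant, $\|\cdot\|$ the operator norm, and $\|\cdot\|_2$ the Hilbert–Schmidt norm.

Choose an inner product on $V$ in which $\tau=\langle v|$ for a unit vector $v$. In the unitary model, choose any unit vector $v$. Let $\nu$ be Haar measure on the group of unitaries of $V\otimes V$ that fix $\omega=v\otimes v$. This group lies in $G$ in all three models. It contains the swap, so the order of a gate's wires does not matter.

For a unitary $g$, define the isometry

$$B_g:\mathfrak{sl}(V)\to\mathfrak{sl}(V\otimes V),\qquad B_g(x)=D^{-1/2}\,g(x\otimes1)g^\dagger.$$

**Lemma 2.** A gate $g\sim\nu$ can be coupled to a Haar-random $g_0\in U(D^2)$ so that $\|g-g_0\|_2\le3$ and $\|B_g-B_{g_0}\|\le6/\sqrt D$. Moreover, $\mathbb E\,B_gB_g^\dagger\le73/D$.

*Proof.* Put $\xi=g_0^\dagger\omega$. Choose a unitary $r$, depending only on $\xi$, that maps $\omega$ to $\xi$ and is the identity on $\{\omega,\xi\}^\perp$. Then $g=g_0r$ fixes $\omega$. Its law is invariant under left multiplication by the stabilizer of $\omega$, so $g\sim\nu$.

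We have $\|r-1\|_2\le2\sqrt2$, which gives the first two bounds. By Schur's lemma, $\mathbb E\,B_{g_0}B_{g_0}^\dagger\le(D^2+1)^{-1}$. The last bound follows from $B_gB_g^\dagger\le2B_{g_0}B_{g_0}^\dagger+72/D$. ∎

Write $\mathrm{Ad}_g=g\otimes\bar g$ for conjugation by $g$. Let $P_0$ project onto the multiples of the identity operator, and put $\mathrm{Ad}_g^\circ=\mathrm{Ad}_g-P_0$.

Let $\Phi$ be a matrix-valued linear function on the superoperators of $V\otimes V$. Its four *flattenings* are the block matrices with blocks $\Phi(e_{ab}\otimes e_{a'b'})$, where the $e_{ab}$ are matrix units. In each flattening, the pair $(a,b)$ is used either as a row index or as a column index, and likewise for $(a',b')$.

The next lemma combines Pisier's Gaussian comparison [22] with the iterated Khintchine inequality of Ref. [23].

**Lemma 3.** If the matrices $\Phi(\cdot)$ have at most $D^{100}$ rows and columns and $g$ is Haar-random in $U(D^2)$, then

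$$\mathbb E\|\Phi(\mathrm{Ad}^\circ_g)\|\le C\,D^{-2}\log D\cdot\max\|\text{flattening of }\Phi\|.$$

*Proof.* Put $s=D^2$. Let $Y$ be an $s\times s$ matrix of independent complex Gaussians of variance $1/s$. In the polar decomposition $Y=g|Y|$, the factor $g$ is Haar-random and independent of $|Y|$. Unitary invariance gives

$$\mathbb E[Y\otimes\bar Y\mid g]=P_0+\chi\,\mathrm{Ad}_g^\circ,\qquad\chi=\frac{\mathbb E(\mathrm{Tr}|Y|)^2-1}{s^2-1}.$$

Since $\mathbb E\,\mathrm{Tr}|Y|^2=s$ and $\mathbb E\,\mathrm{Tr}|Y|^4=2s$, Hölder's inequality gives $\mathbb E\,\mathrm{Tr}|Y|\ge s/\sqrt2$. Hence $\chi\ge1/3$.

Let $Y'$ be an independent copy of $Y$. The matrices $Z=(Y+Y')/\sqrt2$ and $Z'=(Y-Y')/\sqrt2$ are independent with the same law as $Y$. Jensen's inequality yields

$$\mathbb E\|\Phi(\mathrm{Ad}^\circ_g)\|\le3\,\mathbb E\|\Phi(Y\otimes\bar Y-Y'\otimes\bar Y')\|\le6\,\mathbb E\|\Phi(Z\otimes\bar Z')\|.$$

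For independent standard Gaussians $z_k$ and $r_1\times r_2$ matrices $A_k$, one has [24, Theorem 4.1.1]

$$\mathbb E\Big\|\sum z_kA_k\Big\|\le C\sqrt{\log(r_1+r_2)}\,\max\Big\{\Big\|\sum A_kA_k^\dagger\Big\|,\Big\|\sum A_k^\dagger A_k\Big\|\Big\}^{1/2}.$$

Apply this first to $Z$ and then to $Z'$. ∎

When $\Phi$ is a tensor network, a flattening is obtained by erasing $g$ and $\bar g$. The four loose legs of each, all of dimension $D$, become either all row indices or all column indices. We use three elementary rules.

- A bare line joining a row index to a column index contributes a factor $1$ to the norm.
- A bare line with both ends on the same side contributes $\sqrt D$.
- Moving one leg of a tensor to the other side multiplies its norm by at most $\sqrt D$.

**Lemma 4.** Let $\Omega:\mathrm{End}(V\otimes V)\otimes\mathcal K_1\to\mathrm{End}(V\otimes V)\otimes\mathcal K_2$ be a fixed contraction, with $\dim\mathcal K_1\le D^2$ and $\dim\mathcal K_2\le D^{20}$. For independent $g,h\sim\nu$,

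$$\mathbb E\|(B_h^\dagger\otimes1)\,\Omega\,(B_g\otimes1)\|\le C/\sqrt D.$$

*Proof.* By Lemma 2, we may replace both gates by Haar-random ones at a cost of $12/\sqrt D$. The map $B_g$ is a restriction of $x\mapsto D^{-1/2}\mathrm{Ad}^\circ_g(x\otimes1)$. Apply Lemma 3 to both gates.

At $g$, the prefactor $D^{-5/2}$ and the bare lines give the following factors, apart from $C\log D$.

| Loose legs of $g,\bar g$ | Factor | Legs of $\Omega$ moved | Factor including the moves |
|---|---|---|---|
| both columns | $D^{-1}$ | 0 | $D^{-1}$ |
| one on each side | $D^{-2}$ | 2 | at most $D^{-1}$ |
| both rows | $D^{-2}$ | 4 | at most $1$ |

The same table holds at $h$, with rows and columns exchanged. Every combination is thus at most $D^{-1}$, unless the last case occurs at both gates.

In that case, bound the rearranged $\Omega$ by $\|\Omega\|_2\le D^3$. This gives $D^{-4}D^3=D^{-1}$. The expectation for Haar-random gates is therefore at most $C\log^2D/D$. ∎

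### Supplementary Note 3. Proof of Theorem 1

Prefixes inherit Assumptions 1 and 2. By Proposition 2, it suffices to verify (I) and (II) for an arbitrary architecture satisfying them. Put

$$K=D^{1/400},\qquad\lambda=D^{1/50},$$

and take $D$ larger than a sufficiently large absolute constant.

Draw the gates independently from $\nu$, and give operators the normalized Hilbert–Schmidt inner product. The inclusion $x\mapsto x\otimes1$ is then an isometry, and following it by a gate $g$ gives the map $B_g$ of Note 2.

Let $P_S$ be the orthogonal projection onto $\mathrm{Alg}(S)$. Let $\Pi_e$ project onto the operators that are traceless on wire $e$. Then $1-\Pi_e$ projects onto those acting as the identity on $e$.

#### a. Histories

Fix $S$ as in (I). A *source* is a gate $i$ with $F(i)\not\subset S$. Its *targets* are the following spaces, each with a set of wires $S'$ and a time $t$.

- The space $\mathfrak b_j$ for a source $j>i$. Here $S'$ is the outgoing pair of $j$, and $t=j$.
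- The space $\mathfrak g_e$ for an output $e\notin S$. Here $S'=\{e\}$ and $t=R$.
- The space $\mathrm{Alg}(S)$. Here $S'=S$ and $t=R$.

Each target lies in $\mathrm{Alg}(S')$. Let $F_t(i)$ be the future of $i$ in the prefix formed by the first $t$ gates. In every case

$$F_t(i)\not\subset S',\tag{4}$$

where the first case follows from (1).

Start with an operator in $\mathfrak b_i$, and mark the two outgoing wires of $i$. Process gates $i+1,\dots,t$ in order, as follows.

- If neither incoming wire is marked, do nothing.
- If both are marked, transfer the marks to the outgoing wires.
- If exactly one incoming wire $e$ is marked, branch. In a *birth*, apply $\Pi_e$ and replace the mark on $e$ by marks on both outgoing wires. In a *drop*, apply $1-\Pi_e$ and erase the mark.

The operator is always traceless and supported on the marked wires. A *history* $\gamma$ consists of a source, a target and a complete sequence of branch choices. Let $\Lambda_\gamma$ be the resulting product of projections on $\mathfrak b_i$, followed by $P_{S'}$. For a fixed source and target,

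$$P_{S'}|_{\mathfrak b_i}=\sum_\gamma\Lambda_\gamma.\tag{5}$$

If no wire of $S'$ is marked at the end, then $\Lambda_\gamma=0$. We discard these histories.

Let $\Gamma_\gamma$ consist of $i$, the births, and the gates with two marked incoming wires. This set is connected, and $\|\Lambda_\gamma\|$ depends only on its gates. If there are $b$ births, put $m_\gamma=b+2$. At most $m_\gamma$ wires enter $\Gamma_\gamma$, so $|\Gamma_\gamma|\le K^{m_\gamma}$.

Let $\Sigma_\gamma$ be the set of births if $b\ge10$, and let $\Sigma_\gamma=\Gamma_\gamma$ otherwise.

**Lemma 5.** For any values of the gates outside $\Sigma_\gamma$, the conditional expectation of $\|\Lambda_\gamma\|$ is at most $\lambda^{-2m_\gamma}$.

*Proof.* Suppose $b\ge10$. Let $\Lambda$ be the map constructed up to some time, written in the frame of the current slice. Initially $\Lambda\Lambda^\dagger\le1$.

Fixed gates and projections preserve a bound $\mathbb E\Lambda\Lambda^\dagger\le\sigma$ with $\sigma$ a scalar. An independent birth improves it to $73\sigma/D$, by Lemma 2. The final space has dimension at most $D^8$, so

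$$\mathbb E\|\Lambda_\gamma\|_2^2\le D^8(73/D)^b.$$

If $73\le D^{1/10}$, this gives $\mathbb E\|\Lambda_\gamma\|\le D^{4-0.45b}\le D^{-(b+2)/25}$, as required.

Suppose $b\le9$. List the outgoing wires of the gates in $\Gamma_\gamma\setminus\{i\}$ in causal order. On each, insert $\Pi_e+(1-\Pi_e)$ just after its gate. Group the terms by the first wire that receives $1-\Pi_e$.

The term in which every wire receives $\Pi_e$ vanishes. In that term the operator is traceless on every marked wire, so a drop annihilates it. If there is no drop, the final marked set is $F_t(i)$, and $P_{S'}$ annihilates the operator by (4).

At most $2K^{11}$ terms remain. The first gate $g$ of $\Gamma_\gamma$ after $i$ is a birth, since the architecture is reduced. In a given term, let $h$ be the gate emitting the first wire that receives $1-\Pi_e$.

If $h$ is later than $g$, the operator entering $h$ is traceless on its incoming pair. The gate $h$ followed by $1-\Pi_e$ then acts as $B_{h^{-1}}^\dagger$. So the term is a contraction times

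$$(B_{h^{-1}}^\dagger\otimes1)\,\Omega\,(B_g\otimes1),$$

where $\Omega$ is a contraction independent of $g$ and $h$. The space $\mathcal K_1$ belongs to the other outgoing wire of $i$, and at most eleven wires are marked at any time. Thus Lemma 4 applies.

If $h$ and $g$ are the same gate, write it as a product of two independent samples from $\nu$, and apply Lemma 4 with $\Omega=1$.

Altogether $\mathbb E\|\Lambda_\gamma\|\le CK^{11}D^{-1/2}\le D^{-11/25}\le\lambda^{-2m_\gamma}$. ∎

#### b. Counting histories

We use the theorem on important cuts, a notion introduced by Marx [25, Section 8.2], in the following form. Fix a vertex $v$ and a set $Y\not\ni v$ in an undirected multigraph. For each $k$, there is a family of at most $4^k$ vertex sets that contain $v$, avoid $Y$ and have at most $k$ boundary edges, such that every connected set with these three properties lies in a member of the family.

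Apply this with $Y$ the set of inputs and outputs, and $k=2m$. By Assumption 2, every member of the family has at most $K^m$ gates. Hence all the sets $\Gamma_\gamma\ni v$ with $m_\gamma=m$ lie in one set of at most $(16K)^m$ gates.

This set contains the source. It also contains a gate emitting a wire of $S'$, and each gate plays this role for at most four targets. There are fewer than $4^m$ sequences of branch choices, since there are $m-2$ births and at most $m$ drops. The number of such histories is therefore at most $4(1024K^2)^m$.

Put $x_\gamma=(2/\lambda)^{m_\gamma}$. For every gate $v$,

$$\sum_{\gamma:\,v\in\Gamma_\gamma}x_\gamma\le\eta:=4\sum_{m\ge2}\Big(\frac{2048K^2}{\lambda}\Big)^m=O(D^{-0.03}).\tag{6}$$

This bound does not depend on $n$ or $R$.

#### c. Condition (I)

We use the local lemma in the following form [26, Lemma 5.1.1 and the remark following it]. Consider finitely many bad events, each with a set of neighbours and a number $x_\gamma\in[0,1)$. Suppose that each event, conditioned on avoiding any collection of its non-neighbours, has probability at most

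$$x_\gamma\prod_{\gamma'\text{ neighbour of }\gamma}(1-x_{\gamma'}).$$

Then, with positive probability, no bad event occurs.

Call $\gamma$ bad if $\|\Lambda_\gamma\|>\lambda^{-m_\gamma}$. Its neighbours are the histories $\gamma'$ for which $\Gamma_{\gamma'}$ meets $\Sigma_\gamma$. The events of its non-neighbours depend only on gates outside $\Sigma_\gamma$. By Lemma 5 and Markov's inequality, the conditional probability in question is at most $\lambda^{-m_\gamma}=2^{-m_\gamma}x_\gamma$.

By (6), the product over neighbours is at least $(1-\eta)^{|\Sigma_\gamma|}$. This is at least $2^{-m_\gamma}$, because $|\Sigma_\gamma|\le\max\{m_\gamma,K^{11}\}$ and $K^{11}\eta\to0$ as $D\to\infty$. So there are gates for which no history is bad.

For these gates, form the block Gram matrix of the subspaces in (I), using an orthonormal basis in each. Its diagonal blocks are identities. The spaces $\mathrm{Alg}(S)$ and $\mathfrak g_e$ with $e\notin S$ are mutually orthogonal. All the other off-diagonal blocks are bounded through (5).

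Every history with source $j$ or target $\mathfrak b_j$ passes through gate $j$. Every history with target $\mathfrak g_e$ or $\mathrm{Alg}(S)$ passes through one of the at most four gates emitting the target's wires. By (6), the norms of the off-diagonal blocks in each block row sum to at most $4\eta<1$. The Gram matrix is positive definite, which proves (I).

#### d. Condition (II)

Fix admissible $L,M$, and draw the gates afresh from $\nu$, with no conditioning. The gates with future inside $L\cup M$ form a set with at most four outgoing wires. Hence there are at most $K^4$ of them.

The projection $1-\Pi$ is bounded by the sum of three projections $P_S$. Here $S$ is either $L$, or $L\cup M$ with one wire of $L$ removed. None of these sets contains $F(i)$ for $i\in\mathcal C$.

By (5), (6) and Lemma 5, we have $\mathbb E\|(1-\Pi)|_{\mathfrak b_i}\|\le3\eta$. Likewise, the overlaps of $\mathfrak b_i$ with the other $\mathfrak b_j$ have expected total norm at most $\eta$. Since $K^4\eta\to0$, it follows that $\Theta^\dagger\Theta\ge1/2$ with probability $1-o(1)$.

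On this event $\Theta$ is injective, and the projection onto its image is at most $2\Theta\Theta^\dagger$. Let $\Xi_i$ be the isometry from $\mathfrak{sl}(V)^{\otimes2}$ to $\mathrm{Alg}(L)\otimes\mathrm{Alg}(M)$ that evolves an operator from the outgoing pair of $i$ to the output frame. If a subspace $X\otimes Y$ violates (II), then

$$(D-1)(D^2-D)\le2\sum_{i\in\mathcal C}\|(P_X\otimes1)\,\Xi_i\|_2^2,\tag{7}$$

where $P_X$ projects onto $X$. We show that the right side is $o(D^3)$, uniformly in $X$.

Replace every gate by its Haar-random partner from Lemma 2, obtaining $\Xi_i^0$. The composition of the descendants of $i$ changes by at most $3K^4/D$ in normalized Hilbert–Schmidt norm. The domain of $\Xi_i$ has an orthonormal basis of at most $D^4$ unitaries, namely products of traceless Weyl operators. The image of each changes by at most $6K^4/D$. Thus

$$\|\Xi_i-\Xi_i^0\|_2\le6K^4D.\tag{8}$$

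Project the $L$ factor of $\Xi_i^0$ onto $E_L$. Arrange the result as a matrix $J_i$ whose rows are indexed by $E_L$, and whose columns are indexed by $\mathrm{Alg}(M)$ together with the domain of $\Xi_i^0$.

**Lemma 6.** $\mathbb E\|J_i\|\le CD^{1/2}\log^2D$.

*Proof.* We begin with an observation. Suppose a Haar-random gate has one outgoing wire among the rows, projected onto traceless operators, and the other among the columns. Then $\mathrm{Ad}$ can be replaced by $\mathrm{Ad}^\circ$. In every flattening, each of the two erased tensors leaves one bare line of norm $\sqrt D$ and one of norm $1$.

Lemma 3 therefore bounds the expected norm by $CD^{-1}\log D$ times the largest norm of the remaining network. The maximum is over placing the gate's incoming ket legs, and separately its incoming bra legs, among the rows or the columns.

Write $L=\{1,2\}$, and $M=\{3\}$ or $\{3,4\}$, so that the last descendant $k$ of $i$ emits wires $2,3$. Let $a,b$ be the incoming wires of $k$. Apply the observation to $k$. What remains is an isometry $\Omega$ into the operators on wires $1,a,b$, and $4$ if present, followed by $\Pi_1$.

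The squared norm of each arrangement is the norm of the marginal of $\Pi_1\Omega\Omega^\dagger\Pi_1$ on the rows. Note that $\mathrm{Tr}\,\Omega\Omega^\dagger\le D^4$. Wire $1$ is always among the rows, so omitting $\Pi_1$ can only increase the norm. There are three cases.

*Both the ket and bra legs of $a,b$ are rows.* At most the two legs of wire $4$ have been moved, so the norm is at most $D$.

*Only the ket legs, or only the bra legs, are rows.* View a product vector across this partition as an operator on the wires. It is a tensor product of a matrix of rank at most $D$ and a matrix of rank at most $D$, or at most $1$ if wire $4$ is absent. Its rank is thus at most $D^{-2}$ times the full dimension.

A unit product vector therefore has overlap at most $1/D$ with a normalized unitary. The images under $\Omega$ of the Weyl basis are unitaries. Summing over them bounds the marginal by $D^4D^{-2}$, so the norm is again at most $D$.

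*Only wire $1$ is among the rows.* If gate $i$ emits wire $1$, the marginal is $(D^2-1)\Pi_1$, and the norm is at most $D$.

Otherwise wire $1$ is emitted by a descendant $l\ne k$. The marginal on the incoming pair of $l$ is independent of $l$ and has trace at most $D^4$. Decompose it into unit eigenvectors $z$. For each, regard $\Pi_1\mathrm{Ad}_{g_l}z$ as a matrix between the two outgoing wires. Its norm is at most $1$, and by the observation its expected norm is at most $CD^{-1}\log D$. The expected norm of the marginal on wire $1$ is therefore at most $CD^3\log D$.

In all cases the arrangement has expected norm at most $CD^{3/2}\sqrt{\log D}$. Multiplying by $CD^{-1}\log D$ proves the lemma. ∎

By Markov's inequality, with probability at least $1/2$ all the $J_i$ have norm at most $CK^4D^{1/2}\log^2D$. For every $X\subset E_L$ of dimension $D-1$, equation (8) then gives

$$\|(P_X\otimes1)\,\Xi_i\|_2\le\sqrt D\,\|J_i\|+6K^4D\le CK^4D\log^2D.$$

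The right side of (7) is at most $CK^{12}D^2\log^4D=o(D^3)$. Hence (II) holds with positive probability. This completes the proof of Theorem 1. ∎

### Supplementary Note 4. Proof of Theorem 2

The size hypothesis forces $w\ge7$. The architecture is reduced, since two gates joined by two wires have the same future of size two in some prefix. Prefixes inherit the hypotheses, so it again suffices to verify (I) and (II).

#### a. Two algebraic lemmas

The first lemma uses the standard argument that a subspace of maximal slope is invariant. A related use of invariant subspaces appears in Ref. [27].

**Lemma 7.** Let $H^w$ act on $\mathfrak{sl}(V)^{\otimes w}$ by conjugation. If two subspaces satisfy $\dim P\cdot\dim Q<\beta^w$, then $uP\cap Q=0$ for some $u\in H^w$.

*Proof.* We first show that every nonzero invariant subspace has dimension at least $\beta^w$. In the unitary model, the representation is irreducible.

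In the other models put $\mathfrak n=\{v\tau:v\in\ker\tau\}$, of dimension $D-1=\beta$. If a traceless $x$ commutes with $\mathfrak n$, then $xv=cv$ on $\ker\tau$ and $\tau x=c\tau$ for a scalar $c$. This gives $x-c\in\mathfrak n$, and then $c=0$.

The fixed space of the unipotent group $(1+\mathfrak n)^w$ is therefore $\mathfrak n^{\otimes w}$, and every nonzero invariant subspace meets it. This space is irreducible under $H^w$, so it is contained in every such subspace.

Now define $\delta(Q)=\min_u\dim(uP\cap Q)$ for every subspace $Q$. This function is invariant under $H^w$. The minimum is attained on a dense open set, so one choice of $u$ shows that

$$\delta(Q+Q')+\delta(Q\cap Q')\ge\delta(Q)+\delta(Q').$$

Let $\mu=\max_{Q\ne0}\delta(Q)/\dim Q$. By this inequality, the subspaces with $\delta(Q)=\mu\dim Q$ are closed under sums. The largest of them is nonzero and invariant, so $\mu\le\dim P/\beta^w$. For the given $Q$ we obtain $\delta(Q)<1$. ∎

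**Lemma 8.** For generic gates, the projection $\mathfrak b_i\to E_{F(i)}$ is injective. If $L,M$ are admissible and $i\in\mathcal C$, its image contains no nonzero product vector between $L$ and $F(i)\setminus L$.

*Proof.* Both statements are open, so one example suffices. Let $\mathsf S$ be the swap, and let $g_*=(2+\mathsf S)/3\in G$. Its inverse is $2-\mathsf S$, and

$$g_*(x\otimes1)g_*^{-1}=\tfrac13\big(4x\otimes1-1\otimes x+2[\mathsf S,x\otimes1]\big).$$

The commutator is the component in $\mathfrak{sl}(V)\otimes\mathfrak{sl}(V)$. Up to sign, it represents the alternating form $(a,b)\mapsto\mathrm{Tr}(x[a,b])$. For traceless $x\ne0$ this form is nonzero, so the component has tensor rank at least two.

Call a descendant of $i$ a birth if exactly one of its incoming wires comes from $i$ or a descendant of $i$. Assign $g_*$ to the births and the identity to all other gates. The projection onto $E_{F(i)}$ is then a composition of injective maps, one for each birth. This proves the first statement.

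For the second, follow the two wires emitted by the last birth to the outputs. We can arrange that one ends in $L$ and the other in $M$. This is automatic if the last descendant $k$ is a birth. Otherwise, if both end on the same side, replace the identity at $k$ by the swap.

Take a nonzero vector in the image, and contract all the other wires with a product functional that leaves it nonzero. The result has the form $[\mathsf S,x\otimes1]$, so it has rank at least two. The original vector cannot have been a product. ∎

#### b. The two conditions

Fix $S$ as in (I), a time $t$, and a gate $i\le t$ with $|F_t(i)|=w$. Work in the frame of slice $t$. Let $P$ and $Q$ be the projections onto $E_{F_t(i)}$ of

$$\mathfrak b_i\qquad\text{and}\qquad\mathrm{Alg}(S)+\sum_{e\text{ output}}\mathfrak g_e+\sum_{j>t}\mathfrak b_j,$$

respectively. Then $\dim P\cdot\dim Q<(R+n+1)D^{12}\le\beta^w$.

The space $Q$ depends only on gates after time $t$. Multiplying the gates that emit the wires of $F_t(i)$ by elements of $H$ on those wires replaces $P$ by $uP$ and leaves $Q$ fixed.

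Start from gates for which both dimensions are maximal. Among such gates, $P\cap Q=0$ is an open condition. Lemma 7 shows that it can be met, so it holds generically. Choose gates for which it holds for all such $t,i$, and for which Lemma 8 holds in every prefix.

Suppose there is a nontrivial relation among the subspaces in (I). The set $\mathcal J$ of gates contributing a nonzero term $X_i\in\mathfrak b_i$ must be nonempty.

If $|F(i)|\le w$ for all $i\in\mathcal J$, choose $i\in\mathcal J$ with the largest future. By separation, and because $F(i)\not\subset S$, no other term has a component in $E_{F(i)}$. This contradicts Lemma 8.

Otherwise, let $t$ be the first time at which $|F_t(i)|=w$ for some $i\in\mathcal J$. Such a time exists because futures grow by at most one wire per gate. By separation, $X_i$ is the only term from a gate at time at most $t$ with a component in $E_{F_t(i)}$. This component is nonzero by Lemma 8, and the relation places it in $P\cap Q$. This contradiction proves (I).

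For (II), suppose that $\Theta((X_i))=x\otimes y$, possibly zero, with some $X_i\ne0$. Among the gates with $X_i\neq0$, choose one with the largest future. By separation, the $E_{F(i)}$ component of $x\otimes y$ comes from $X_i$ alone. That component is zero or a product between $L$ and $F(i)\setminus L$. Both contradict Lemma 8. Hence $\Theta$ is injective and its image contains no nonzero product vector, which proves (II). ∎

#### c. Brickwork on a ring

In a prefix of a brickwork circuit, the future of a gate is an arc of sites. Suppose it is a proper arc $[a,b]$, and that the gate acts on sites $s,s+1$ in layer $t$.

Its light cone first reaches site $a$ in layer $t+s-a$. The next gate on $a$ would extend the arc, so it is absent from the prefix. Thus $t+s-a$ is the last layer of the prefix on site $a$. Similarly, $t+b-s-1$ is its last layer on site $b$.

The prefix and the arc therefore determine $s$ and $t$. Hence the architecture is $(n-1)$-separated.

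### Supplementary Note 5. Proofs of Proposition 1 and the corollaries

*Proof of Proposition 1.* Choose $\Gamma$ with $|\Gamma|\ge D^{2m}$, where $m=m(\Gamma)$, and fix the other gates. Up to a null set, the physical gates in $\Gamma$ form a real manifold of dimension $|\Gamma|\dim G$. Their contraction has $D^{2m}$ complex entries.

By the constant rank theorem, almost every point lies on a manifold of dimension at least $|\Gamma|\dim G-2D^{2m}$ along which the process is constant.

There are $2|\Gamma|+m$ wires touching $\Gamma$. An equivalence class therefore meets this manifold in a set of dimension at most $(2|\Gamma|+m)\dim H$. In the unitary model this count includes the phases, since the wire maps can be taken special unitary.

In every model $\dim G-2\dim H\ge8$ and $\dim H\le D^2$. Since $8|\Gamma|>2D^{2m}+mD^2$, each class has smaller dimension than the manifold. Countably many classes cannot cover it. ∎

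*Proof of Corollary 1.* Fix $\Gamma$ and put $m=m(\Gamma)\ge2$. If $m\ge n$, then $|\Gamma|\le2^m$. Suppose $m<n$.

Along the worldline of each system $u$, divide the gates of $\Gamma$ into maximal consecutive runs. Let $r(u)$ be the number of runs, and let $\ell(u)$ be the total number of layers they span. Each run starts with a wire entering $\Gamma$, so $\sum_ur(u)=m$. In particular, some system has no run.

For adjacent systems $u,v$, we claim that

$$\ell(u)\le\ell(v)+p\,r(v)+2p\,r(u).$$

Cut each run on $u$ at the gates on the edge $uv$. Its two ends span at most $2p$ layers in total. Every other piece has length at most $p$, and either lies within a run on $v$ or contains the start of one. This proves the claim.

Summing along a simple path to a system with no run gives $\ell(u)\le3pm$. At most $m$ systems have runs, so $|\Gamma|\le3pm^2\le(12p)^{m/2}$. Thus $K(\mathsf A)\le\sqrt{12p}$, and Theorem 1 applies. ∎

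*Proof of Corollary 2.* The circuits with at most $R$ gates on other architectures produce a compact set of processes. By identifiability, this set almost surely omits the true process. Hence $\Delta>0$.

Discretize every operation of every architecture with at most $R$ gates, to accuracy $\Delta_0/(10(R+n))$ in diamond norm. This gives a list of $N$ circuits, with $\log N$ polynomial in $n,R,d$ and $\log(1/\Delta_0)$. One of their Choi states is within $\Delta_0/10$ of the true one.

We use quantum hypothesis selection [17]. Suppose one of $N$ known states of dimension $q$ is within trace distance $\alpha$ of an unknown state. Then $\mathrm{poly}(\log N,\log q,1/\varepsilon)$ copies suffice to select one within $3.01\alpha+\varepsilon$, with probability at least $2/3$.

Each query supplies one copy of the Choi state. Taking $\varepsilon=\Delta_0/10$, we obtain a circuit at distance less than $\Delta$. By the definition of $\Delta$, it has the true architecture. ∎
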